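# A Two-Sided Outer Bound on the Admissible Source Region for Broadcast Channels with Dependent Sources

Claude

*Autonomous unpublished manuscript*

***Abstract*— An outer bound that couples auxiliary sources with auxiliary receivers is derived for lossless transmission of dependent sources over two-receiver discrete memoryless broadcast channels. It implies the bounds of Kramer–Liang–Shamai, Gohari–Anantharam and Yu–Li–Li, and the first bound of Khezeli–Chen. For every pair of sources that are not conditionally independent given their common part, there is a channel on which the new bound rules out transmission although all of these bounds, and the capacity-region bound of Khezeli–Chen, hold. For layered erasure channels with one non-fading receiver, the new bound is tight for all sources in the limit of long coherence time.**

## I. Introduction

Let $(S,T)$ be a memoryless source with Gács–Körner common part $K$, and let $P_{YZ|X}$ be a memoryless broadcast channel (BC). All alphabets are finite. An encoder maps $(S^m,T^m)$ to $X^n$, receiver 1 estimates $S^m$ from $Y^n$, and receiver 2 estimates $T^m$ from $Z^n$. We call the source *admissible* at bandwidth expansion $R$ if codes with $n\le Rm$ make both error probabilities arbitrarily small. The source is *Markov* if $S-K-T$ is a Markov chain.

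Han and Costa [2] gave sufficient conditions for admissibility. Necessary conditions are due to Kramer, Liang and Shamai [1] and to Gohari and Anantharam [3]. Khezeli and Chen [4] proved two stronger bounds. The first attaches auxiliary sources to $(S,T)$, an idea that goes back to [5]. The second involves the capacity region of the BC and is exact for Markov sources. Yu, Li and Li [6] gave one bound with auxiliary sources and a separate one with auxiliary receivers.

We use both kinds of auxiliary variables at once. The information between an auxiliary source and an auxiliary receiver can be expanded along the source block or along the channel block, and the two expansions must agree. This leads to the following results.

- Theorem 1 implies [1, Thm. 1], the bound of [3], the first bound of [4] and both bounds of [6]. Theorem 2 is a weaker form that is computable for each fixed auxiliary receiver.
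- Theorem 3 determines the least bandwidth for arbitrary sources on a class of semi-deterministic fading BCs, in the limit of long coherence time.
- Theorem 4 shows that for *every* non-Markov source there is a BC on which Theorem 2 is strictly stronger than all of the above bounds together, including the second bound of [4]. Theorem 5 gives an exact threshold that those bounds miss.

Since our examples satisfy the second bound of [4] with the true capacity region, inserting newer results for independent messages, such as [7] or [8], into that bound does not exclude them.

Auxiliary receivers were developed for channel coding by Gohari and Nair [7]. Retaining Csiszár sum identities as constraints is an idea we take from Nair [9].

## II. Outer Bounds on the Admissible Source Region

A *source test* is a random vector $A=(A_1,\dots,A_r)$ with $(A_1,A_2)=(S,T)$. A *channel test* is a channel from $X$ to $B=(B_1,\dots,B_s)$ such that $(B_1,B_2)=(Y,Z)$ has the law $P_{YZ|X}$. Throughout, $\alpha,\alpha',\gamma$ are subsets of $\{1,\dots,r\}$ and $\beta,\beta',\delta$ are subsets of $\{1,\dots,s\}$. A set used as a subscript selects components.

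The bound involves two separate probability spaces.

- The *source side* carries $A$, $W=(W_1,\dots,W_s)$, $F=(F_0,\dots,F_r)$ and $\bar F=(\bar F_1,\dots,\bar F_r)$.
- The *channel side* carries $X$, $B$, $V=(V_1,\dots,V_r)$, $Q=(Q_0,\dots,Q_s)$ and $\bar Q=(\bar Q_1,\dots,\bar Q_s)$.

By convention, $F_\alpha$ and $\bar F_\alpha$ always include $F_0$, and $Q_\beta$ and $\bar Q_\beta$ always include $Q_0$. For given $\gamma,\delta$ we abbreviate
$$C=(A_\gamma,F_\gamma,\bar F_\gamma,W_\delta),\qquad D=(B_\delta,Q_\delta,\bar Q_\delta,V_\gamma).$$

*Theorem 1:* Let $(S,T)$ be admissible at $R$, and let $\epsilon>0$. Then there are $\rho\in(0,R]$ and $P_X$ such that every source test and every channel test admit auxiliary variables with
$$A-ST-WF\bar F,\quad I(A;F\bar F)=0,\quad H(S|W_1F_0)\le\epsilon,\quad H(T|W_2F_0)\le\epsilon \tag{1}$$
$$VQ\bar Q-X-B,\quad H(X|V_1V_2Q_0)=0 \tag{2}$$
and, for all index sets,
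$$I(A_\alpha;W_\beta|F_\alpha C)=I(A_\alpha;W_\beta|\bar F_\alpha C)=\rho I(V_\alpha;B_\beta|Q_\beta D)=\rho I(V_\alpha;B_\beta|\bar Q_\beta D) \tag{3}$$
$$I(\bar F_{\alpha'};A_\alpha|F_\alpha C)=I(F_\alpha;A_{\alpha'}|\bar F_{\alpha'}C) \tag{4}$$
$$I(\bar Q_{\beta'};B_\beta|Q_\beta D)=I(Q_\beta;B_{\beta'}|\bar Q_{\beta'}D). \tag{5}$$

*Remark 1:* Like [1, Thm. 1], Theorem 1 comes without cardinality bounds. The next result has them once the auxiliary receiver $J$ is fixed.

*Theorem 2:* The conditions of Theorem 1 imply the following. There is a $P_X$ such that for every $P_{J|XYZ}$ there are $P_{W|ST}$ and a Markov chain $UU'-X-YZJ$ with
$$I(ST;W)\le R\,I(X;J) \tag{6}$$
$$H(S|W)\le R\,I(X;Y|J),\qquad H(T|W)\le R\,I(X;Z|J) \tag{7}$$
$$H(S)\le R\,I(U';Y),\qquad H(T)\le R\,I(U;Z) \tag{8}$$
$$H(S)+I(T;W|S)\le R\,[I(U';Y)+I(X;J|U')] \tag{9}$$
$$H(T)+I(S;W|T)\le R\,[I(U;Z)+I(X;J|U)]. \tag{10}$$
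One may take $|\mathcal W|\le|\mathcal S||\mathcal T|+2$ and $|\mathcal U|,|\mathcal U'|\le|\mathcal X|+1$.

*Remark 2:* Conditions of the form (6)–(7) appear in [6], and they give the converse for the Gray–Wyner network. What is new is that the same $W$ must satisfy (9)–(10).

For comparison, we state the bounds of [4] and [6] for lossless transmission in our notation.

**(E1)** [4, Lemma 1]. For some $P_X$, every source test admits a Markov chain $V-X-YZ$ with
$$\sum_l I(A_{\gamma_l};A_{e_l}|A_{\gamma_{l-1}})\le R\sum_l I(V_{\gamma_l};B_{e_l}|V_{\gamma_{l-1}}) \tag{11}$$
for all chains $\emptyset=\gamma_0\subsetneq\gamma_1\subsetneq\cdots$ and all $e_l\in\{1,2\}$. This implies [4, Thm. 3] and the Gohari–Anantharam bound as stated in [4, Thm. 2].

**(E2)** [6, (12)]. Every source test admits a Markov chain $VQ_1Q_2-X-YZ$ with
$$I(A_\alpha;A_\beta|A_\gamma)\le R\,I(V_\alpha;B_\beta|V_\gamma Q_\beta)$$
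for all $\alpha,\gamma$ and all $\beta\subseteq\{1,2\}$.

**(E3)** [6, (13)]. For some $P_X$, every channel test admits variables $\hat W_1,\dots,\hat W_s$ with $H(S|\hat W_1)=H(T|\hat W_2)=0$ and
$$I(ST;\hat W_\beta|\hat W_\delta)\le R\,I(X;B_\beta|B_\delta)$$
for all $\beta,\delta$. In [6], (E2) and (E3) are stated for $R=1$, and the channel tests are generated from $(Y,Z)$.

**(E4)** [4, Thm. 6]. The capacity region with a common message, scaled by $R$, contains every nonnegative triple with
$$R_0\le a,\quad R_0+R_1\le a+H(S|U),\quad R_0+R_2\le a+H(T|U),\quad R_0+R_1+R_2\le a+H(ST|U).$$
Here $P_{U|ST}$ is arbitrary and $a=\min\{I(U;S),I(U;T)\}$.

Bounds without cardinality limits, including [1, Thm. 1], are understood up to an arbitrarily small additive term, which is the form in which Fano's inequality gives them.

*Proposition 1:* The conditions of Theorem 1 imply (E1)–(E3), and (E1) implies [1, Thm. 1].

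*Remark 3:* We do not claim that Theorem 1 implies (E4), which refers to the capacity region itself. The two can be imposed together.

## III. Examples

### A. Layered Erasure BCs

Let $X=(X_0,X_1,\dots,X_k)$, where for $l\ge1$ the layer $X_l$ has $q_l\ge1$ bits. Write $X_{\le l}=(X_1,\dots,X_l)$ and $X_{<l}=X_{\le l-1}$, and similarly for other variables. The fading state $N$ is a nonnegative integer that is unknown to the encoder. The outputs are
$$Y=X_{\le k},\qquad Z=(N,X_{\le\min(N,k)},Z_0),$$
where $Z_0$ is the output of an arbitrary channel $P_{Z_0|X_0N}$. Put
$$p_l=\Pr[N\ge l]\ \ (1\le l\le k),\qquad c_0=\max_{P_{X_0}}I(X_0;Z_0|N),$$
and assume $c_0+\sum_lp_lq_l>0$.

This class includes the layered erasure BCs of Tse and Yates [10] in which receiver 1 does not fade: the layers that it never sees form $X_0$. The channels are semi-deterministic, a case that [1, Thm. 3] solves for Markov sources only.

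Let $N$ be constant over blocks of $L$ channel uses and independent across blocks. Let $R_L^*$ be the infimum of the bandwidth expansions at which $(S,T)$ is admissible.

*Theorem 3:* For any source, let $R^\circ$ be the least $R$ for which some $P_{G_1\cdots G_k|ST}$ satisfies
$$I(ST;G_l|G_{<l})\le Rq_l\quad(1\le l\le k),\qquad H(S|G_{\le k})=0 \tag{12}$$
$$H(T)+\sum_{l=1}^kp_lI(S;G_l|TG_{<l})\le R\Big(c_0+\sum_{l=1}^kp_lq_l\Big). \tag{13}$$
Then $R_L^*\ge R^\circ$ for every $L$, and $R_L^*\to R^\circ$ as $L\to\infty$. One may take $|\mathcal G_l|\le|\mathcal S||\mathcal T|+2k$.

*Proof:* The converse follows from Theorem 1. It is given in Sec. IV-E together with the cardinality bound.

For achievability, fix $R>R^\circ$ and variables $G_l$ that attain $R^\circ$. Then (13) is strict and $r_l:=I(ST;G_l|G_{<l})<Rq_l$. Assign $t=\lceil L/R\rceil$ source symbols to each coherence block, and fix a small $\eta>0$.

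Apply the covering lemma successively, as in successive refinement [11, Ch. 13]. This gives indices $M_l$ of $\lceil t(r_l+\eta)\rceil$ bits, each a function of $(S^t,T^t)$, and codewords $G_l^t(M_{\le l})$. The codewords are jointly typical with $(S^t,T^t)$ with probability tending to one. Counting conditionally typical sequences gives, for large $t$,
$$H(T^t|M_{\le l})\le t[H(T|G_{\le l})+\eta],\qquad H(S^t|M_{\le k})\le t\eta .$$

In each coherence block, put $M_l$ on layer $l$ without channel coding, and reserve $\lceil2t\eta\rceil$ further bits of layer $k$. These fit when $\eta$ is small and $L$ is large. Now code over many blocks. The reserved bits carry a Slepian–Wolf index from which receiver 1, knowing all the $M_l$, recovers its source.

Receiver 2 has the side information $(N,M_{\le\min(N,k)})$, which is jointly i.i.d. with $T^t$ across blocks. The conditional entropy of $T^t$ given this side information is at most
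$$t\Big[H(T)-\sum_lp_lI(T;G_l|G_{<l})+\eta\Big]. \tag{14}$$
The unused bits and $X_0$ form a channel to receiver 2 that is memoryless across blocks. Its capacity per block is at least
$$Lc_0+\sum_lp_l\big(Lq_l-\lceil t(r_l+\eta)\rceil\big)-\lceil2t\eta\rceil. \tag{15}$$
We have $r_l-I(T;G_l|G_{<l})=I(S;G_l|TG_{<l})$ and $L/t\to R$. Hence the strict form of (13) makes (15) exceed (14) for small $\eta$ and all large $L$.

Send a Slepian–Wolf index for the second source over this channel, using a code with small maximal error probability. The union bound completes the proof, so the dependence between the side information and the channel state does no harm. ■

Supplementing an uncoded transmission by a Slepian–Wolf index is the method of Shamai and Verdú [12]. Theorem 3 does not determine $R_L^*$ for fixed $L$. Sec. III-D gives an exact result with $L=1$.

### B. Three Erasure Links

For the rest of Sec. III we set $R=1$. Let $X=(X_0,X_1,X_2)$ consist of three bit strings. Let $Z_0,Y_1,Y_2$ be their respective outputs through independent erasure channels, possibly noiseless, of capacities $c_0,c_1,c_2>0$. Let $Z_1$ equal $Y_1$ with probability $p\in(0,1)$ and be erased otherwise. The receivers see
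$$Y=(Y_1,Y_2),\qquad Z=(Z_0,Z_1). \tag{16}$$
Put $\sigma=pc_1$.

Apply Theorem 2 with $J=Y_1$. Add $p$ times (10) to $1-p$ times the second bound in (8). Since $pI(X;J|U)=I(X;Z_1|U)\le I(X;Z|U)$, the right side is at most $I(X;Z)\le c_0+\sigma$. Thus Theorem 2 requires a $W$ with
$$I(ST;W)\le c_1,\qquad H(S|W)\le c_2,\qquad H(T)+pI(S;W|T)\le c_0+\sigma. \tag{17}$$

The earlier bounds range over all tests, so verifying them requires a general construction. We use secret sharing for monotone access structures, due to Ito, Saito and Nishizeki [13].

*Lemma 1:* Let $E_1,\dots,E_k$ be random variables and let $\Gamma$ be a finite set. Let $f_1,\dots,f_k$ be nondecreasing maps from the subsets of $\Gamma$ to $[0,1]$ that vanish on $\emptyset$. From $E_1,\dots,E_k$ one can generate random variables indexed by $\Gamma$ with the following property. Observing those indexed by $\Delta\subseteq\Gamma$ is equivalent to observing each $E_l$ through an independent erasure channel that delivers it with probability $f_l(\Delta)$.

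*Proof:* Draw independent uniform $\Theta_l\in(0,1]$. Round $\Theta_l$ up to the nearest value of $f_l$, or to 1, and give it to every element of $\Gamma$. For each $\Delta'$ with $f_l(\Delta')\ge\Theta_l$, split $E_l$ afresh into random additive shares, one for each element of $\Delta'$.

By monotonicity, $\Delta$ holds all shares of some splitting of $E_l$ exactly when $f_l(\Delta)\ge\Theta_l$. Given the $\Theta_l$, the incomplete sets of shares are uniform and independent of $E_1,\dots,E_k$ and of the other splittings. ■

*Lemma 2:* Suppose that
$$c_2=H(S|T),\qquad c_0=H(T)-\sigma,\qquad \sigma\le I(S;T)\le c_1, \tag{18}$$
and that some $G$ satisfies
$$I(ST;G)\le\sigma,\qquad H(S|G)\le c_1+c_2-\sigma,\qquad H(T|G)\le c_0. \tag{19}$$
Then (E1)–(E4) and [1, Thm. 1] all hold for the BC (16).

*Proof:* Let $X$ be uniform. Given nondecreasing set functions $0\le g_l\le c_l$ that vanish on $\emptyset$, apply Lemma 1 to $X_0,X_1,X_2$ with $f_l=g_l/c_l$. The mutual informations of a set of the resulting variables with $Y$, $Z$ and $YZ$ are, respectively,
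$$g_1+g_2,\qquad g_0+pg_1,\qquad g_0+g_1+g_2. \tag{20}$$

For a source test, define the set functions
$$u=I(A_\alpha;S),\qquad v=I(A_\alpha;T),\qquad w=I(A_\alpha;ST).$$
These are nondecreasing in $\alpha$, and so are $w-v=I(A_\alpha;S|T)$ and $w-u=I(A_\alpha;T|S)$. Moreover,
$$d:=I(S;T)+w-u-v=I(S;T|A_\alpha)\ge0. \tag{21}$$

*(E1).* Index the variables by $\{1,\dots,r\}$, and for $\alpha\ne\emptyset$ take
$$(g_0,g_1,g_2)=\big(I(S;T)-\sigma+w-u,\ \ c_1,\ \ w-v\big).$$
These lie in the required ranges by (18). From (20),
$$I(V_\alpha;Y)=u+d+c_1-I(S;T),\qquad I(V_\alpha;Z)=v+d.$$
The terms $d$ telescope in (11). The right side therefore exceeds the left by at least the value of $d$ at the last set of the chain. This proves (E1), and Proposition 1 then gives [1, Thm. 1].

*(E2).* Add two indices for $Q_1$ and $Q_2$. For a set consisting of $V_\alpha$ and some of $Q_1,Q_2$, use the following values.

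| held with $V_\alpha$ | $g_0$ | $g_1$ | $g_2$ |
|---|---|---|---|
| neither | $0$ | $0$ | $0$ |
| $Q_1$ | $0$ | $\min(u,c_1)$ | $(u-c_1)^+$ |
| $Q_2$ | $(v-\sigma)^+$ | $\min(v/p,c_1)$ | $0$ |
| both | $(v-\sigma)^+$ | $\min(w+c_1-\sigma,c_1)$ | $(\min(w-v,w-\sigma))^+$ |

Each entry is nondecreasing in $\alpha$ and lies in the required range. The last row dominates the second because $w\ge u$, $\sigma\le c_1$, and $w-v\ge u-c_1$ by (18) and (21). It dominates the third because $w+c_1-\sigma$ is at least $v/p$ when $v\le\sigma$, and at least $c_1$ otherwise. So Lemma 1 applies, and (20) gives
$$I(V_\alpha Q_1;Y)=u,\qquad I(V_\alpha Q_2;Z)=v,\qquad I(V_\alpha Q_1Q_2;YZ)=w+c_1-\sigma .$$
Subtracting the values at $\gamma$ from those at $\alpha\cup\gamma$ gives (E2) with equality.

*(E3).* For a channel test, put $x=I(X_1X_2;B_\beta)$ and $y=I(X_0;B_\beta|X_1X_2)$. Then $I(X;B_\beta)=x+y$ is the sum of the three nondecreasing set functions
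$$h_G=\min(x+y,\sigma),\qquad h_S=(x-\sigma)^+,\qquad h_T=\min\big(y,(x+y-\sigma)^+\big).$$
Obtain $\hat W_1,\dots,\hat W_s$ by applying Lemma 1 to $G,S,T$ with
$$f_G=\frac{h_G}{\sigma},\qquad f_S=\min\Big(1,\frac{h_S}{c_1+c_2-\sigma}\Big),\qquad f_T=\min\Big(1,\frac{h_T}{c_0}\Big).$$
Since $f_S=f_T=0$ unless $f_G=1$, we have
$$I(ST;\hat W_\beta)=f_GI(ST;G)+f_SH(S|G)+f_TH(T|G)-f_Sf_TI(S;T|G).$$
By (19), the increase of this expression from $\delta$ to $\beta\cup\delta$ is at most that of $h_G+h_S+h_T$, which is $I(X;B_\beta|B_\delta)$.

For $B_\beta=Y$ we have $x=c_1+c_2$, so $f_S=1$. For $B_\beta=Z$ we have $(x,y)=(\sigma,c_0)$, so $f_T=1$. Hence $H(S|\hat W_1)=H(T|\hat W_2)=0$.

*(E4).* The triple $(I(S;T),H(S|T),H(T|S))$ lies in the capacity region. To see this, use random codewords $X_1^n(m_0)$, $X_2^n(m_1)$ and $X_0^n(m_0,m_2)$. They achieve the rates with
$$R_0\le c_1,\qquad R_1\le c_2,\qquad R_2\le c_0,\qquad R_0+R_2\le c_0+\sigma,$$
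and the triple satisfies these by (18). View it as one common and two private bit pipes.

Every triple in (E4) satisfies $R_0+R_1\le H(S)$, $R_0+R_2\le H(T)$ and $R_0+R_1+R_2\le H(ST)$. If $R_0\le I(S;T)$, place any excess private bits in the common pipe. Otherwise, copy the excess common bits into both private pipes. The three inequalities show that the bits fit in either case. ■

*Remark 4:* The proof uses only the independence of the links, the chain $X_1-Y_1-Z_1$, and the mutual informations of the links under uniform inputs. It therefore also applies to the $n$-letter extensions of the source and channel, for every $n$.

### C. Non-Markov Sources

*Theorem 4:* For every source such that $S-K-T$ is not a Markov chain, there is a BC of the form (16) for which, at $R=1$, the conditions (E1)–(E4) and [1, Thm. 1] all hold but those of Theorem 2 fail.

*Proof:* Let $T^*=P_{S|T}(\cdot|T)$. This is a function of $T$ with $S-T^*-T$, so $I(S;T)=I(S;T^*)\le H(T^*)$. Equality would make $T^*$ a function of $S$, hence of $K$, and the source would be Markov. A non-Markov source also has $I(S;T)>0$ and $H(S|T)>0$.

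We can thus choose $c_1$, and then a small $p>0$, such that
$$I(S;T)<c_1<H(T^*),\qquad \sigma\le I(S;T)\le c_1-\sigma .$$
Define $c_0$ and $c_2$ by (18). Let $G$ equal $T$ with probability $\sigma/H(T)$ and be erased otherwise. Then $I(ST;G)=\sigma$, $H(T|G)=c_0$ and $H(S|G)\le H(S)\le c_1+c_2-\sigma$. Lemma 2 applies.

Suppose that some $W$ satisfies (17). The third inequality forces $I(S;W|T)=0$. The second then gives
$$I(S;T|W)=H(S|W)-H(S|T)\le0.$$
Hence $P_{S|T=t}=P_{S|W=w}$ whenever $P_{TW}(t,w)>0$, so $T^*$ is a function of $W$. But then $I(ST;W)\ge H(T^*)>c_1$, contradicting the first inequality. ■

The assumption on the source cannot be dropped, because (E4) is exact for Markov sources [4, Cor. 3].

### D. An Exact Threshold

Fix an integer $j\ge2$. Let $K$ be a fair bit and let $S'$ be an independent uniform string of $j(j-1)$ bits. Let $T'$ equal $S'$ with probability $1/j$ and be erased otherwise. Put $S=(K,S')$ and $T=(K,T')$.

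In (16), take $p=1/j$, and let $Y_1=X_1$ and $Y_2=X_2$ be noiseless with $c_1=j$ and $c_2=(j-1)^2$ bits.

*Theorem 5:* At $R=1$, this source is admissible if
$$c_0>H(T)-\frac{2j-1}{j^2},$$
and it is not admissible if the strict inequality is reversed. The conditions (E1)–(E4) and [1, Thm. 1] all hold already at $c_0=H(T)-1$.

*Proof:* We have $H(S)=c_1+c_2$, $I(S;T)=j$, $H(S|T)=c_2$ and $\sigma=1$. The last claim is Lemma 2 with $G=K$.

For the converse, (17) gives $I(S;W)\ge j\ge I(ST;W)$. Hence $I(S;W)=j$ and $W-S-T$, so the erasure event of the source is independent of $(S,W)$. Therefore
$$I(S;W|T)=\Big(1-\frac1j\Big)I(S';W|K)\ge\frac{(j-1)^2}{j}.$$
The third inequality in (17) now gives
$$c_0\ge H(T)-1+\frac{(j-1)^2}{j^2}=H(T)-\frac{2j-1}{j^2}.$$

For achievability, let $X_1$ consist of $K$ and the first $j-1$ bits of $S'$, and let $X_2$ be the rest of $S'$. Receiver 1 sees $S$, and
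$$I(T;Z_1)=\frac1j\Big(1+\frac{j-1}{j}\Big)=\frac{2j-1}{j^2}.$$
Send a Slepian–Wolf index at a rate between $H(T|Z_1)$ and $c_0$ over the remaining link. ■

For $j=2$ the threshold is $9/4$ bits, while the earlier bounds accept $2$ bits. In general they allow a saving $H(T)-c_0$ that is $j^2/(2j-1)$ times the largest possible one, and this factor is unbounded.

## IV. Proofs of the Outer Bounds

### A. Proof of Theorem 1

Take a code with $\rho=n/m\le R$ whose error probabilities are so small that Fano's inequality gives $H(S_i|Y^n)\le\epsilon$ and $H(T_i|Z^n)\le\epsilon$ for all $i$. Generate $A^m$ memorylessly from $(S^m,T^m)$, and $B^n$ memorylessly from $X^n$, with independent randomness.

Let $F_0$ and $Q_0$ be uniform on $\{1,\dots,m\}$ and $\{1,\dots,n\}$, independent of everything else. For each component $e$, set
$$W_e=B_e^n,\qquad V_e=A_e^m.$$
On the source side, $A$ is the letter of $A^m$ at time $F_0$, and $F_e$ and $\bar F_e$ are the parts of $A_e^m$ before and after that time. On the channel side, $(X,B)$ is the letter of $(X^n,B^n)$ at time $Q_0$, and $Q_e$ and $\bar Q_e$ are the parts of $B_e^n$ before and after that time.

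The law $P_X$ does not depend on the tests. Conditions (1) and (2) follow from memorylessness, the choice of the code, and the fact that $X^n$ is a function of $(S^m,T^m)$.

Let $\Omega=(A_\gamma^m,B_\delta^n)$. Then $C$ is equivalent to $(F_0,\Omega)$, and $D$ is equivalent to $(Q_0,\Omega)$. Consider
$$\tfrac1m I(A_\alpha^m;B_\beta^n|\Omega).$$
Expanding it along $A_\alpha^m$, forward and backward, gives the first two terms of (3). Expanding it along $B_\beta^n$ gives the last two.

Finally, for any random sequences $E^n,\tilde E^n$ and any $\Omega$, the Csiszár sum identity [14, Lemma 7] states that
$$\sum_iI(\tilde E_{i+1}^n;E_i|E^{i-1}\Omega)=\sum_iI(E^{i-1};\tilde E_i|\tilde E_{i+1}^n\Omega).$$
Applied to $(A_\alpha^m,A_{\alpha'}^m)$ it gives (4). Applied to $(B_\beta^n,B_{\beta'}^n)$ it gives (5). ■

### B. Consequences of Theorem 1

From now on we use only (1)–(5). Let $\mu(\alpha;\beta|\gamma,\delta)$ be the common value in (3), with trailing empty sets omitted. Put $\omega=\{1,2\}$ and $\hat W_e=(W_e,F_\omega)$.

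The channel-side form of (3) shows that $\mu$ obeys the chain rule in $\alpha$. The source-side form shows that it obeys the chain rule in $\beta$. We also use the elementary fact that
$$EE'-X-B\quad\Longrightarrow\quad I(X;B_\beta|EE'B_\delta)\le I(X;B_\beta|EB_\delta). \tag{22}$$

*Channel side.* For $\alpha\supseteq\omega$, (2) and (22) give
$$\mu(\alpha;\beta|\gamma,\delta)=\rho I(X;B_\beta|Q_\beta D)=\rho I(X;B_\beta|\bar Q_\beta D)\le R\,I(X;B_\beta|B_\delta). \tag{23}$$
Let $\tau\ge0$ be the common value in (5), and let $U=(V_\gamma,Q_\beta,\bar Q_{\beta'},Q_\delta,\bar Q_\delta)$. By (2) we may adjoin $\bar Q_{\beta'}$ to $X$ in $I(X;B_\beta|Q_\beta D)$, and $Q_\beta$ to $X$ in $I(X;B_{\beta'}|\bar Q_{\beta'}D)$. The chain rule then gives
$$\mu(\omega;\beta|\gamma,\delta)=\rho[\tau+I(X;B_\beta|UB_\delta)],\qquad \mu(\omega;\beta'|\gamma,\delta)=\rho[\tau+I(X;B_{\beta'}|UB_\delta)]. \tag{24}$$

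*Source side.* Since $F\bar F$ is independent of $A$,
$$\mu(\alpha;\beta|\gamma)=I(A_\alpha;W_\beta F_\alpha F_\gamma\bar F_\gamma|A_\gamma).$$
Dropping variables and using (1), we obtain
$$\mu(\omega;\beta|\{2\})\ge I(S;\hat W_\beta|T) \tag{25}$$
$$\mu(\alpha;\beta|\gamma)\ge I(A_\alpha;A_\beta|A_\gamma)-2\epsilon\qquad\text{for }\beta\subseteq\{1,2\}. \tag{26}$$
The same independence and (23) give
$$I(ST;\hat W_\beta|\hat W_\delta)=\mu(\omega;\beta|\emptyset,\delta)\le R\,I(X;B_\beta|B_\delta). \tag{27}$$
Taking $\beta=\{1\}$ and using $H(S|\hat W_1)\le\epsilon$, we get
$$H(S|\hat W_\delta)\le R\,I(X;Y|B_\delta)+\epsilon. \tag{28}$$

### C. Proof of Theorem 2

Take $A=(S,T)$ and $B=(Y,Z,J)$, and let the variable $W$ of Theorem 2 be $\hat W_3$. Then (27) gives (6), and (28) gives the first part of (7) up to $\epsilon$.

Use (24) with $\beta=\{3\}$, $\beta'=\{2\}$, $\gamma=\{2\}$ and $\delta=\emptyset$. Then $U=(V_2,Q_0,Q_3,\bar Q_2)$ and $\tau=I(Q_3;Z|V_2Q_0\bar Q_2)$. By (26) and (25),
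$$H(T)-2\epsilon\le\rho I(V_2;Z|Q_0\bar Q_2)\le\rho[I(U;Z)-\tau],$$
$$I(S;W|T)\le\rho[\tau+I(X;J|U)].$$
Up to $2\epsilon$, the first line gives the second part of (8), and the sum of the two lines gives (10). The remaining bounds follow by exchanging the receivers, with the same $W$.

Now apply the support lemma [11, App. C]. For $W$, preserve $P_{ST}$, $H(S|W)$, $H(T|W)$ and $H(ST|W)$. For $U$, preserve $P_X$, $I(X;Z|U)$ and $I(X;J|U)$, and treat $U'$ likewise. No bound involves both $U$ and $U'$, so this gives the stated cardinalities.

Let $\epsilon\to0$ along a sequence for which $P_X$ converges. This sequence does not depend on $J$. For each $J$, compactness provides limiting auxiliary variables that satisfy (6)–(10) exactly. ■

### D. Proof of Proposition 1

Condition (E2) is (26), with $\mu$ in its channel-side form and $Q_0$ absorbed into $Q_1$ and $Q_2$. Condition (E3) follows from (27) and (1).

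For (E1), use (24) with $\beta=\{1\}$, $\beta'=\{2\}$ and $\delta=\emptyset$. Write $\tau_\gamma$ for $\tau$, and put $Q^*=(Q_0,Q_1,\bar Q_2)$. The chain rule, (23) and (24) give
$$\begin{aligned}
\mu(\gamma_l;\{e_l\}|\gamma_{l-1})&=\mu(\omega;\{e_l\}|\gamma_{l-1})-\mu(\omega;\{e_l\}|\gamma_l)\\
&=\rho\big[\tau_{\gamma_{l-1}}-\tau_{\gamma_l}+I(V_{\gamma_l};B_{e_l}|V_{\gamma_{l-1}}Q^*)\big].
\end{aligned}$$
Sum over $l$. The terms $\tau$ telescope to at most $\tau_\emptyset$, and $\tau_\emptyset\le I(Q^*;B_{e_1})$ by (5). With (26), this proves (11) up to $2r\epsilon$ for the variables $(V_e,Q^*)$.

It remains to deduce [1, Thm. 1], whose variables $(\tilde K,\tilde S,\tilde T)$ must be distributed as $(K^m,S^m,T^m)$ for some $m$. Apply (E1) to $A=(S,T,K)$, and regard $V_1,V_2,V_3$ as elements of a cyclic group $\mathbb Z_M$. Draw $(\tilde K,\tilde S,\tilde T)$ independently of $(V,X,Y,Z)$.

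Suppose first that $H(S|T)$, $H(T|S)$ and $H(K)$ are positive. By privacy amplification [15], there are $\mathbb Z_M$-valued functions $\xi_1(\tilde S)$, $\xi_2(\tilde T)$ and $\xi_3(\tilde K)$ such that $H(\xi_1|\tilde T)$, $H(\xi_2|\tilde S)$ and $H(\xi_3)$ tend to $\log M$ as $m\to\infty$. Note also that $H(\xi_1\xi_2|\tilde K)\ge H(\xi_1|\tilde T)+H(\xi_2|\tilde S)$.

Let both of the variables called $U$ and $V$ in [1] equal
$$\Xi=(V_1+\xi_1,\ V_2+\xi_2,\ V_3+\xi_3).$$
Given any of the source variables, each $\xi_e$ is either known or one of a set of asymptotically uniform one-time pads. Hence the mutual informations of $Y$ with
$$\Xi,\quad\tilde K\Xi,\quad\tilde S\Xi,\quad\tilde T\Xi,\quad\tilde S\tilde T\Xi$$
tend, respectively, to its mutual informations with
$$\text{a constant},\quad V_3,\quad V_1V_3,\quad V_2V_3,\quad V_1V_2V_3 .$$
The same holds for $Z$. Each of the bounds [1, (7)–(13)] therefore tends to an instance of (11). For example, [1, (12)] tends to
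$$H(ST)\le R\,[I(V_3;Y)+I(V_2;Z|V_3)+I(V_1;Y|V_2V_3)].$$

If $H(S|T)$, $H(T|S)$ or $H(K)$ vanishes, delete the index 1, 2 or 3, respectively, from $\Xi$ and from the chains. The left sides of the relevant instances of (11) do not change. ■

### E. Converse for Theorem 3

Treating a coherence block as one letter multiplies $q_l$ and $c_0$ by $L$ and divides $R$ by $L$. We may therefore take $L=1$.

Let $Z_l=(N,X_l)$ if $N\ge l$, and $Z_l=N$ otherwise. Apply Theorem 1 with
$$A=(S,T),\qquad B=(Y,Z,X_1,\dots,X_k,Z_1,\dots,Z_k).$$
We name channel index sets by their components. Let $G_l$ be the variable $\hat W_e$ that belongs to the component $X_l$. Then (27) and (28) give (12), with $H(S|G_{\le k})\le\epsilon$.

Put $\nu(\beta|\delta)=\mu(\omega;\beta|\{2\},\delta)$. This function is nonnegative and obeys the chain rule. By (23), it vanishes whenever $I(X;B_\beta|B_\delta)=0$. We claim that
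$$\begin{aligned}
\nu(Z)&\ge\sum_l\nu(Z_l|Z_{<l})\ \ge\ \sum_l\nu(Z_l|Z_{<l}X_{<l})\\
&\ge\sum_l\nu(Z_l|X_{<l})\ \ge\ \sum_lp_l\,\nu(X_l|X_{<l}).
\end{aligned} \tag{29}$$

The first step uses $\nu(Z_{\le k}|Z)=0$. The second follows from (23) and (22), because the added conditioning consists of functions of $X$ and components of $Q\bar Q$. The third uses $\nu(Z_{<l}|X_{<l})=0$. For the fourth, $N$ is independent of $(U,X)$, so (24) gives
$$\nu(X_l|X_{<l})=\rho[\tau+H(X_l|UX_{<l})],\qquad \nu(Z_l|X_{<l})=\rho[\tau+p_lH(X_l|UX_{<l})]$$
with $\tau\ge0$.

Set $p_{k+1}=0$, so that $p_l-p_{l+1}\ge0$ for all $l\le k$. Summing (29) by parts and using (25), we obtain
$$\nu(Z)\ge\sum_l(p_l-p_{l+1})\,\nu(X_{\le l})\ge\sum_l(p_l-p_{l+1})\,I(S;G_{\le l}|T)=\sum_lp_lI(S;G_l|TG_{<l}).$$
On the other hand, (26), the chain rule and (23) give
$$H(T)-2\epsilon+\nu(Z)\le\mu(\omega;Z)\le R\,I(X;Z)\le R\Big(c_0+\sum_lp_lq_l\Big).$$
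These two displays prove (13) up to $2\epsilon$.

Conditions (12)–(13) depend on the $G_l$ only through the $2k+1$ numbers $H(ST|G_{\le l})$, $H(T|G_{\le l})$ and $H(S|G_{\le k})$. Apply the support lemma to $G_1$, then to $G_2$ given each value of $G_1$, and so on. At each step preserve the current conditional law of $(S,T)$ and the contributions to these numbers. After relabeling, each $G_l$ takes at most $|\mathcal S||\mathcal T|+2k$ values.

By compactness, $R^\circ$ is attained and we may let $\epsilon\to0$. Hence $R\ge R^\circ$. ■
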